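# Sharp growth exponents for the control effort of linear distributed resource allocation algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the peak control effort that $N$ agents on an undirected graph need to solve a resource allocation problem. The distributed transformed primal-dual (D-TPD) algorithm of Kia, Wei and Chen converges without being tuned to a Lipschitz constant of the gradients. We determine the price of this property. Consider any continuous-time, linear, Laplacian-coupled algorithm with fixed coefficients that solves strongly convex quadratic problems from the zero state. Exclude only those that both conserve the total allocation and feed the neighbors' gradients directly into the control input. For every $\gamma<1/2$, there is a fixed range of curvatures in which initial gradients of unit size cause effort and overshoot of order at least $N^\gamma$ on graphs of bounded degree. D-TPD never needs effort above $\sqrt N$ for convex costs with locally Lipschitz gradients, so its exponent is optimal in this class. For quadratic costs with one common unknown curvature, the optimal exponent is $(2-\sqrt2)/4$. It is attained by broadcasting two scalars, while every algorithm in the class that broadcasts one scalar has exponent at least $1/2$.**

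## I. Introduction

When a distributed optimization algorithm runs in real time, its decision variables drive physical devices. Its transient then matters as well as its limit, because a generator can ramp only so fast and overshoot only so far. One would like these quantities to stay moderate as agents join the network, without retuning the algorithm to the agents' private costs. We ask how far this is possible for the resource allocation problem

$$\mathbf x^\star=\operatorname{argmin}_{\mathbf x\in\mathbb R^N}\sum\nolimits_{i=1}^N f^i(x^i)\quad\text{subject to}\quad x^1+\cdots+x^N=\mathsf b. \tag{1}$$

Continuous-time solvers for (1) include the Laplacian-gradient flow [2] and the primal-dual algorithms of [3], [4]. The D-TPD algorithm of Kia, Wei and Chen [1] converges exponentially for strongly convex costs whose gradients are only locally Lipschitz. Following [5], its authors compare algorithms by the control effort $\|\dot{\mathbf x}(t)\|_\infty$, which they evaluate numerically for six agents.

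Known lower bounds for optimization with coupled constraints count gradient evaluations and communication rounds [6], and the performance analysis in [7] concerns $\mathcal H_2$ norms of particular saddle-point algorithms. Closer in spirit to our question are the limitations on vehicle strings [8], on network coherence [9], and especially on fixed-gain consensus [10]. In [10], small complex Laplacian eigenvalues of directed graphs destroy stability. We know of no published lower bound on peak effort that covers a general class of solvers for (1).

In this paper we prove such bounds for a class $\mathcal A$ of linear algorithms, defined in Section III. The class allows any number of states and messages, and it contains D-TPD. The table gives the infimum of the exponents $\gamma\ge0$ for which some algorithm in $\mathcal A$ has effort $O(N^\gamma)$. Here the costs are quadratic with curvatures at least one, the initial gradients are at most one in size, and the weighted degrees are at most three. The implied constant may depend on the largest curvature.

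| Curvatures | One broadcast scalar | Any number of scalars |
|---|---|---|
| Unknown | $1/2$ | $1/2$ |
| Unknown but equal | $1/2$ | $(2-\sqrt2)/4$ |
| Below a known bound | $0$ | $0$ |

D-TPD attains the first row, even for nonquadratic costs. For the lower bounds, we show that solving (1) forces an algorithm to be unstable when the Laplacian is replaced by a suitable complex matrix of size one or two. We then construct undirected graphs that imitate this matrix. The construction builds on the spherical functions of trees [11], and the passage from approximate eigenvectors to transients is the standard pseudospectral one [12].

## II. Notation and Preliminaries

We write $\|\cdot\|_p$ for the $\ell_p$ norm and its induced matrix norm, $\mathrm i$ for the imaginary unit, and $\mathbb C_+$ for the open right half-plane. A hat denotes the Laplace transform. A graph $\mathcal G$ has weights $a_{ij}=a_{ji}\ge0$, weighted degrees $\sum_ja_{ij}$, and Laplacian $(\mathbf L\mathbf w)^i=\sum_ja_{ij}(w^i-w^j)$.

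For a polynomial in one variable, $\operatorname{ord}$ is the order of vanishing at zero, with $\operatorname{ord}0=\infty$. For a nonzero polynomial $W(s,\lambda)$, $\operatorname{mult}W$ is the least total degree of its monomials.

We use Hurwitz's theorem on zeros of limits of holomorphic functions, and the fact that coprime polynomials in two variables have finitely many common zeros. We also use the Weierstrass–Puiseux factorization [13]. It states that if $j=\operatorname{ord}W(\cdot,0)$ is positive and finite, then for some integer $m\geq1$,

$$W(s,\tau^m)=W_1(s,\tau)\prod\nolimits_{k=1}^{j}(s-s_k(\tau)) \tag{2}$$

near the origin, where $W_1$ and the $s_k$ are holomorphic and $s_k(0)=0$.

## III. Problem Statement

We measure each $x^i$ from the agent's nominal share of the demand, so that $\mathsf b=0$. Each agent has a single subagent in the sense of [1]. The following assumptions apply unless stated otherwise.

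*Assumption 1:* The graph $\mathcal G$ is undirected and connected, with weighted degrees at most $3$.

*Assumption 2:* The costs are $f^i(x)=\frac12h^ix^2+c^ix$, with $h^i\ge1$ and $|c^i|\le1$.

We call $h^i$ the curvature of agent $i$ and set $\mathbf H=\operatorname{Diag}(h^1,\dots,h^N)$. Note that $\|\mathbf L\|_\infty\le6$. Also $\|\mathbf x^\star\|_\infty\le2$, since the common optimal gradient is a weighted mean of the $c^i$.

With $g^i=\nabla f^i(x^i)$, we consider the algorithms

$$\dot{\boldsymbol\xi}^i=A\boldsymbol\xi^i+Bg^i-\sum\nolimits_j a_{ij}\big(K(\boldsymbol\xi^i-\boldsymbol\xi^j)+E(g^i-g^j)\big),\qquad x^i=C\boldsymbol\xi^i,\qquad \boldsymbol\xi^i(0)=\mathbf 0. \tag{3}$$

The state has any finite dimension. The real matrices $A,B,C,K,E$ do not depend on the agent, the graph or the costs. Each agent needs to broadcast $\operatorname{rank}[K\ E]$ scalars. We call (3)

- *exact* if $\mathbf x(t)\to\mathbf x^\star$ whenever Assumptions 1 and 2 hold;
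- *conservative* if $\sum_ix^i(t)\equiv0$ for all such graphs and costs;
- *direct* if $CE\ne0$, that is, if the neighbors' gradients appear in $\dot x^i$.

The class $\mathcal A$ consists of the exact algorithms that are not both conservative and direct. In particular, it contains every exact algorithm with $E=0$. By [1, Theorem 4.1], one of these is D-TPD,

$$\dot{\mathbf v}=\mathbf L\mathbf y,\qquad \dot{\mathbf y}=\mathbf x-\mathbf g-\mathbf y-\mathbf L\mathbf y-\mathbf v,\qquad \dot{\mathbf x}=-\mathbf g-\mathbf y, \tag{4}$$

which broadcasts one scalar.

The peak effort and the peak excursion are

$$U(\mathcal G,\mathbf H)=\sup_{\|\mathbf c\|_\infty\le1,\ t\ge0}\|\dot{\mathbf x}(t)\|_\infty,\qquad X(\mathcal G,\mathbf H)=\sup_{\|\mathbf c\|_\infty\le1,\ t\ge0}\|\mathbf x(t)\|_\infty .$$

An algorithm *peaks with exponent $\gamma$* on a family of pairs $(\mathcal G,\mathbf H)$ if $N^{-\gamma}\min\{U,X\}$ is bounded away from zero along some sequence in the family with $N\to\infty$. Rescaling time does not change $X$, so running the algorithm more slowly does not remove peaking.

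To analyze (3), write

$$G(s,\lambda)=-C(sI-A+\lambda K)^{-1}(B-\lambda E)=\frac{Q(s,\lambda)}{P(s,\lambda)}$$

with coprime real polynomials $P$ and $Q$. Since $P$ divides $\det(sI-A+\lambda K)$, we may take it monic in $s$. Let $\mathcal Z$ be the finite set of $\lambda\in\mathbb C$ for which $P(\cdot,\lambda)$ and $Q(\cdot,\lambda)$ have a common zero.

**Lemma 3.1** (Consequences of exactness): *An exact algorithm satisfies*

$$P(0,\cdot)\equiv0,\qquad Q(0,\cdot)\not\equiv0,\qquad \operatorname{ord}Q(\cdot,0)>\operatorname{ord}P(\cdot,0). \tag{5}$$

*Moreover, for all $s\in\mathbb C_+$ and $\mathbf w\in\mathbb C^N$,*

$$\|Q(s,\mathbf L)\mathbf w\|_\infty\le\frac{\min\{U,|s|X\}}{\operatorname{Re}s}\,\big\|\big(P(s,\mathbf L)+\mathbf HQ(s,\mathbf L)\big)\mathbf w\big\|_\infty. \tag{6}$$

*Proof:* Define $\mathbf T(s)$ by $s\hat{\mathbf x}=-\mathbf T(s)\mathbf c$. Exactness makes $X$ finite, so $\mathbf T$ is holomorphic on $\mathbb C_+$. The Laplace integrals of $\mathbf x$ and $\dot{\mathbf x}$ give $\|\mathbf T(s)\|_\infty\le\min\{U,|s|X\}/\operatorname{Re}s$.

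For large real $s$, diagonalizing $\mathbf L$ in (3) gives $\hat{\mathbf x}=-G(s,\mathbf L)(\mathbf H\hat{\mathbf x}+\mathbf c/s)$. Hence $\mathbf T=G(s,\mathbf L)(\mathbf I+\mathbf HG(s,\mathbf L))^{-1}$, that is,

$$\mathbf T(s)\big(P(s,\mathbf L)+\mathbf HQ(s,\mathbf L)\big)=Q(s,\mathbf L).$$

This identity extends analytically to $\mathbb C_+$ and proves (6).

Now take two agents with $\mathbf H=\mathbf I$ and $a_{12}=\lambda/2$, where $0<\lambda\le6$. For $\mathbf c=(1,-1)^\top$ we have $\mathbf x^\star=-\mathbf c$, and for $\mathbf c=(1,1)^\top$ we have $\mathbf x^\star=\mathbf 0$. By the final value theorem, as $s\downarrow0$, the ratio $Q/(P+Q)$ tends to $1$ at $(s,\lambda)$ and to $0$ at $(s,0)$. The first limit gives $P(0,\lambda)=0$. Thus $s$ divides $P$, and so it does not divide $Q$. The second limit gives the inequality in (5). ∎

## IV. Optimal growth of the control effort

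Let $\gamma>0$ and $\boldsymbol\Lambda\in\mathbb C^{m\times m}$. A sequence of graphs with $N\to\infty$ *imitates $\boldsymbol\Lambda$ with exponent $\gamma$* if there are matrices $\boldsymbol\Phi\in\mathbb C^{N\times m}$ with

$$\|\mathbf L\boldsymbol\Phi-\boldsymbol\Phi\boldsymbol\Lambda\|_\infty=O(N^{-\gamma})$$

whose columns have disjoint supports and $\ell_\infty$ norms bounded away from zero.

**Lemma 4.1** (From instability to peaking): *Consider an exact algorithm, and graphs that imitate $\boldsymbol\Lambda$ with exponent $\gamma$. Let $\boldsymbol\Delta$ be diagonal with diagonal entries at least $1$. Suppose that, for some $s\in\mathbb C_+$, the matrix $Q(s,\boldsymbol\Lambda)$ is invertible and $P(s,\boldsymbol\Lambda)+\boldsymbol\Delta Q(s,\boldsymbol\Lambda)$ is singular. Then the algorithm peaks with exponent $\gamma$ on these graphs, with curvatures taken from the diagonal of $\boldsymbol\Delta$.*

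*Proof:* Put $h^i=\Delta_{kk}$ on the support of column $k$ of $\boldsymbol\Phi$, and $h^i=\Delta_{11}$ elsewhere. Then $\mathbf H\boldsymbol\Phi=\boldsymbol\Phi\boldsymbol\Delta$. Since $\|\mathbf L\|_\infty\le6$, induction gives $\mathbf L^j\boldsymbol\Phi=\boldsymbol\Phi\boldsymbol\Lambda^j+O(N^{-\gamma})$ for each fixed $j$.

Take $\mathbf w=\boldsymbol\Phi\boldsymbol\alpha$, where $\boldsymbol\alpha\neq\mathbf 0$ is a null vector of the singular matrix. The norm on the right of (6) is $O(N^{-\gamma})$. The left side is $\|\boldsymbol\Phi Q(s,\boldsymbol\Lambda)\boldsymbol\alpha\|_\infty+O(N^{-\gamma})$, which is bounded away from zero for large $N$. Since $s$ is fixed, the claim follows. ∎

Although $\mathbf L$ is symmetric, the imitated matrix need not be Hermitian.

**Lemma 4.2** (Three families of graphs): *Let $0<\gamma<1/2$. There is $\varepsilon\in(0,1)$ such that the following can be imitated with exponent $\gamma$ under Assumption 1.*

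*(a) The matrix*

$$\boldsymbol\Lambda=\begin{bmatrix}d_1&-d_1\mu\\-d_2\mu&d_2\end{bmatrix},\qquad 0<d_2\le3,\quad d_1=d_2/k,\quad k\in\{1,2,\dots\}, \tag{7}$$

*for any complex $\mu$ with $0<|\mu|\le\varepsilon$. All edges have weight $d_2/(3k)$, and each vertex has at most $3k$ neighbors.*

*(b) Any scalar $\lambda$ with $0<|\lambda|\le\varepsilon$ and $|\arg\lambda|\le\varepsilon$. The graphs are trees with unit weights.*

*(c) The scalar $\lambda=\rho e^{\mathrm i\vartheta}$ for all sufficiently small $\rho>0$, provided that $|\vartheta|<\pi/2$ and $\gamma<(1-|\sin\vartheta|)/2$.*

*Proof:* Let $\mathcal T_R$ be the ball of radius $R$ in the $3$-regular tree. It has $3\cdot2^R-2$ vertices. Let $\varphi$ take the value $\varphi_j$ at depth $j$, where

$$\varphi_0=1,\qquad\varphi_1=\mu,\qquad2\varphi_{j+1}+\varphi_{j-1}=3\mu\varphi_j. \tag{8}$$

At every vertex $v$ other than a leaf, the values at the neighbors sum to $3\mu\varphi(v)$. For $\mu=0$, both roots of $2r^2-3\mu r+1$ have modulus $2^{-1/2}<2^{-\gamma}$. Hence there is $\mu_0>0$ such that $\varphi_j=O(2^{-\gamma j})$ whenever $|\mu|\le\mu_0$. We take $\varepsilon\le\mu_0$.

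(a) Replace each vertex of even depth by $k$ copies with the same neighbors, and give each edge the weight $d_2/(3k)$. Apart from the last level, even vertices have weighted degree $d_1$ and odd vertices have weighted degree $d_2$. Let the columns of $\boldsymbol\Phi$ be the restrictions of $\varphi$ to even and to odd depths. Their norms are at least $1$ and $|\mu|$. The rows of $\mathbf L\boldsymbol\Phi-\boldsymbol\Phi\boldsymbol\Lambda$ vanish except at depth $R$, where they are $O(2^{-\gamma R})=O(N^{-\gamma})$.

(b) Put $\zeta=2\arcsin(\sqrt\lambda/2)$, so that $\lambda=2-2\cos\zeta$, and set

$$\ell=\lceil\pi/(2|\zeta|)\rceil,\qquad\mu=\cos\ell\zeta+\tfrac13\tan(\zeta/2)\sin\ell\zeta .$$

As $|\lambda|$ and $\arg\lambda$ tend to zero, $\ell\zeta\to\pi/2$. For small $\varepsilon$ we therefore have $|\mu|\le\mu_0$ and $\sin\ell\zeta\ne0$.

Subdivide each edge $vu$ of $\mathcal T_R$ into $\ell$ edges of unit weight. At distance $j$ from $v$ on this path, let the single column $\boldsymbol\Phi$ equal

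$$\big(\varphi(v)\sin(\ell-j)\zeta+\varphi(u)\sin j\zeta\big)/\sin\ell\zeta .$$

Then $\mathbf L\boldsymbol\Phi=\lambda\boldsymbol\Phi$ at the new vertices. At an original vertex $v$ that is not a leaf,

$$(\mathbf L\boldsymbol\Phi)(v)=3\varphi(v)\Big(1-\frac{\sin(\ell-1)\zeta+\mu\sin\zeta}{\sin\ell\zeta}\Big)=(2-2\cos\zeta)\varphi(v).$$

The value at the root is $1$, and the residual at the leaves is $O(N^{-\gamma})$.

(c) For $\delta>0$, put $\beta=e^\delta$ and $\kappa=2\rho/(\delta^2\cos\vartheta)$. Take layers $j=0,\dots,R$ with $n_j=\lceil\beta^j\rceil$ vertices. Join layers $j$ and $j+1$ completely, using equal weights that sum to $\kappa\beta^j$. The weighted degrees are at most $2\kappa$. Let $\boldsymbol\Phi$ equal $\phi_j$ on layer $j$, where $\phi_0=1$ and

$$\beta^j(\phi_j-\phi_{j+1})+\beta^{j-1}(\phi_j-\phi_{j-1})=(\lambda/\kappa)n_j\phi_j ,$$

with the second term omitted for $j=0$. Then $\mathbf L\boldsymbol\Phi=\lambda\boldsymbol\Phi$ outside the last layer.

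Since $n_j/\beta^j\to1$, the companion matrices of this recurrence converge. The two eigenvalues $r$ of their limit solve

$$(1-r)\big(1-(\beta r)^{-1}\big)=\tfrac12\delta^2e^{\mathrm i\vartheta}\cos\vartheta .$$

Substitute $r=e^{-\delta z}$, divide by $\delta^2$, and let $\delta\to0$. The equation becomes $z(1-z)=\frac12e^{\mathrm i\vartheta}\cos\vartheta$. Its two distinct roots $(1\pm\mathrm ie^{\mathrm i\vartheta})/2$ have real parts greater than $\gamma$. By Hurwitz's theorem we can fix $\delta$, independently of $\rho$, so that both eigenvalues satisfy $|r|<\beta^{-\gamma}$.

In a suitable norm, all but finitely many companion matrices then have norm below $\beta^{-\gamma}$. Thus $\phi_j=O(\beta^{-\gamma j})$. Since $N=O(\beta^R)$, the residual is $O(N^{-\gamma})$. Finally, $2\kappa\le3$ for small $\rho$. ∎

The next two lemmas locate the instabilities.

**Lemma 4.3** (Unstable branches): *Let $W(s,\lambda)$ be a nonzero polynomial and let $\varepsilon>0$.*

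*(a) If $\operatorname{mult}W<\operatorname{ord}W(\cdot,0)<\infty$, there is $\vartheta$ with $|\vartheta|\le\varepsilon$ such that $W(\cdot,\rho e^{\mathrm i\vartheta})$ has a zero in $\mathbb C_+$ for all small $\rho>0$.*

*(b) If $\operatorname{mult}W<\operatorname{ord}W(0,\cdot)<\infty$, the same holds with $|\vartheta|\le\pi/4+\varepsilon$.*

*Proof:* In case (a), use (2). If every $s_k$ vanished to order at least $m$, then $W=O((|s|+|\lambda|)^j)$, contradicting $\operatorname{mult}W<j$. So $W$ vanishes on a holomorphic curve

$$s=\kappa\tau^l+O(\tau^{l+1}),\qquad\lambda=\tau^m,\qquad\kappa\ne0,$$

with $q=l/m\in(0,1)$. In case (b), exchanging the variables and then changing the parameter gives a curve of the same form with $q>1$.

Put $\tau=\rho^{1/m}e^{\mathrm i(\vartheta+2\pi k)/m}$ with $k\in\mathbb Z$. Then $\lambda=\rho e^{\mathrm i\vartheta}$, and $\rho^{-q}s\to\kappa e^{\mathrm iq(\vartheta+2\pi k)}$ as $\rho\to0$. It suffices to place this limit in $\mathbb C_+$.

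If $q$ is not an integer, the numbers $\kappa e^{2\pi\mathrm iqk}$, $0\le k<m$, sum to zero. One of them has nonnegative real part, and an arbitrarily small $\vartheta$ of suitable sign makes that real part positive. If $q$ is an integer, we are in case (b) and $q\ge2$. Then $q\vartheta$ ranges over an interval longer than $\pi$, so some $\vartheta$ works. ∎

**Lemma 4.4** (Instability for a common curvature): *Consider an algorithm in $\mathcal A$ with $\operatorname{mult}Q\le\operatorname{mult}P$, and let $0<\varepsilon<1$. There are $M\ge1$, $s\in\mathbb C_+$, and $\lambda$ with $0<|\lambda|\le\varepsilon$ and $|\arg\lambda|\le\varepsilon$, such that $P(s,\lambda)+MQ(s,\lambda)=0$ and $Q(s,\lambda)\ne0$.*

*Proof:* We will choose $\lambda\notin\mathcal Z$. Then $Q(\cdot,\lambda)\not\equiv0$, and $Q$ is nonzero at every zero of $(P+MQ)(\cdot,\lambda)$.

Suppose first that $Q(\cdot,0)\not\equiv0$. By (5),

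$$\operatorname{mult}Q\le\operatorname{mult}P\le\operatorname{ord}P(\cdot,0)<\operatorname{ord}Q(\cdot,0)<\infty .$$

Lemma 4.3(a) gives $\lambda\notin\mathcal Z$ in the required sector for which $Q(\cdot,\lambda)$ has a zero in $\mathbb C_+$. By Hurwitz's theorem, so does $(Q+P/M)(\cdot,\lambda)$ for large $M$.

Suppose now that $Q(\cdot,0)\equiv0$. Summing (3) over the agents shows that the transfer function from $\sum_ig^i$ to $\sum_ix^i$ is $-G(\cdot,0)=0$. The algorithm is therefore conservative, and membership in $\mathcal A$ gives $CE=0$. Consequently $\lim_{s\to\infty}sG(s,\lambda)=-CB$ for every $\lambda$, and setting $\lambda=0$ shows that this limit is zero. With $n=\deg_sP$, the leading term of $Q$ in $s$ is thus $q(\lambda)s^{n-r}$, where $r\ge2$, $q\not\equiv0$ and $q(0)=0$.

The polynomial $q$ is nonconstant, so the sector contains $\lambda\notin\mathcal Z$ with $q(\lambda)\notin\mathbb R$. The roots of $z^r+q(\lambda)$ sum to zero and are not all purely imaginary. Hence one lies in $\mathbb C_+$. As $M\to\infty$,

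$$M^{-n/r}(P+MQ)(M^{1/r}z,\lambda)\to z^{n-r}(z^r+q(\lambda)),$$

and Hurwitz's theorem completes the proof. ∎

We can now prove the main lower bound. The curvatures in it do not grow with the network.

**Theorem 4.1** (No algorithm in $\mathcal A$ has exponent below $1/2$): *Consider any algorithm in $\mathcal A$ and any $\gamma\in(0,1/2)$. There are constants $M\geq1$, $D$ and $a>0$ such that the algorithm peaks with exponent $\gamma$, with curvatures $h^i\in\{1,M\}$, on graphs that satisfy Assumption 1, have all edge weights equal to $a$, and have at most $D$ neighbors per vertex.*

*If the algorithm broadcasts one scalar, the graphs can be taken to be trees with unit weights and degree at most $3$, with $h^i=M$ for all $i$.*

*Proof:* Take $\varepsilon$ from Lemma 4.2. If $\operatorname{mult}Q\le\operatorname{mult}P$, then Lemmas 4.4, 4.2(b) and 4.1 give peaking on unit-weight trees with a common curvature.

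This case includes every algorithm that broadcasts one scalar. Indeed, $Q$ divides

$$\det\begin{bmatrix}sI-A+\lambda K&-B+\lambda E\\C&0\end{bmatrix},$$

which is affine in $\lambda$ when $[K\ E]$ has rank one. Then (5) gives $\operatorname{mult}Q\le\operatorname{ord}Q(0,\cdot)\le1\le\operatorname{mult}P$.

It remains to treat $m:=\operatorname{mult}Q-\operatorname{mult}P\ge1$. Let $Z=P/Q$, and let $P_0,Q_0$ be the homogeneous parts of lowest degree of $P,Q$. Fix $\sigma>0$ with $P_0(\sigma,1)Q_0(\sigma,1)\ne0$. Next fix $\nu_0\in(0,\varepsilon^2]$ and $z_0>0$ such that

$$Z_0(\nu)=P_0(\sigma,1-\nu)/Q_0(\sigma,1-\nu)$$

has a nonvanishing denominator and satisfies $|Z_0|\ge z_0$ on $[-\nu_0,\nu_0]$. By (5), we can fix $d_2\in(0,3]$ with $Q(0,d_2)\ne0$ and $d_2\le z_0\nu_0/2$.

Consider (7) with $\mu^2=\nu\in[-\nu_0,\nu_0]$, and put $s=\sigma d_1$. The estimates below hold uniformly in $\nu$ as $k\to\infty$, that is, as $d_1\to0$. The eigenvalues of $\boldsymbol\Lambda$ solve $(\lambda-d_1)(\lambda-d_2)=d_1d_2\nu$. For large $k$ they are real, with

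$$\lambda_1=d_1(1-\nu)+O(d_1^2),\qquad\lambda_2=d_2+O(d_1).$$

It follows that $Q(s,\boldsymbol\Lambda)$ is invertible and that

$$Z(s,\lambda_1)=d_1^{-m}\big(Z_0(\nu)+O(d_1)\big),\qquad Z(s,\lambda_2)=O(d_1).$$

The second estimate uses $P(0,\cdot)\equiv0$.

Let $\mathbf Z=Z(s,\boldsymbol\Lambda)$. The spectral decomposition gives $Z_{22}=\chi Z(s,\lambda_1)+(1-\chi)Z(s,\lambda_2)$, where

$$\chi=\frac{\lambda_2-d_2}{\lambda_2-\lambda_1}=\frac{d_1d_2\nu}{(\lambda_2-d_1)(\lambda_2-\lambda_1)}=\frac{d_1\nu}{d_2}\big(1+O(d_1)\big).$$

Therefore

$$F(\nu):=1+Z_{22}=1+O(d_1)+d_1^{1-m}\frac{\nu}{d_2}\big(Z_0(\nu)+O(d_1)\big).$$

Let $\nu_1\in\{-\nu_0,\nu_0\}$ have the sign opposite to that of $Z_0$. By the choice of $d_2$, we can fix $k$ so large that $F(0)>0>F(\nu_1)$. For $\boldsymbol\Delta=\operatorname{Diag}(M,1)$,

$$\det(\mathbf Z+\boldsymbol\Delta)=MF(\nu)+Z_{11}+\det\mathbf Z .$$

The functions $F$, $Z_{11}$ and $\det\mathbf Z$ are real, continuous in $\nu$, and independent of $M$. For large $M$, the determinant is therefore positive at $0$ and negative at $\nu_1$, so it vanishes at some $\nu\ne0$ between them. At this $\nu$, the matrix

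$$P(s,\boldsymbol\Lambda)+\boldsymbol\Delta Q(s,\boldsymbol\Lambda)=(\mathbf Z+\boldsymbol\Delta)Q(s,\boldsymbol\Lambda)$$

is singular. Lemmas 4.2(a) and 4.1 now apply. ∎

D-TPD matches this exponent for general convex costs. The proof rewrites (4) as a monotone flow and uses the classical fact that such flows have nonincreasing speed [14].

**Theorem 4.2** (D-TPD attains the exponent $1/2$): *On any undirected graph, and for any differentiable convex costs with locally Lipschitz gradients, algorithm (4) started at zero satisfies*

$$\|\dot{\mathbf x}(t)\|_\infty\le\|\nabla f(\mathbf 0)\|_2\le\sqrt N\,\|\nabla f(\mathbf 0)\|_\infty,\qquad t\ge0,$$

*where $f(\mathbf x)=\sum_if^i(x^i)$.*

*Proof:* Put $\mathbf r(t)=\int_0^t\mathbf L^{1/2}\mathbf y$ and $\mathbf z=\mathbf y-\mathbf x+\mathbf v$. Then

$$\dot{\mathbf x}=-\mathbf g-\mathbf y,\qquad\dot{\mathbf r}=\mathbf L^{1/2}\mathbf y,\qquad\dot{\mathbf z}=\mathbf x-\mathbf v,$$

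where $\mathbf v=\mathbf L^{1/2}\mathbf r$ and $\mathbf y=\mathbf z+\mathbf x-\mathbf v$. Marking the difference of two solutions by a tilde, we obtain

$$\tfrac12\tfrac{d}{dt}\|(\tilde{\mathbf x},\tilde{\mathbf r},\tilde{\mathbf z})\|_2^2=-\tilde{\mathbf x}^\top\tilde{\mathbf g}-\|\tilde{\mathbf x}-\tilde{\mathbf v}\|_2^2\le0 .$$

Apply this to a solution and its time shift, divide the distance by the shift, and let the shift tend to zero. This shows that $\|(\dot{\mathbf x},\dot{\mathbf r},\dot{\mathbf z})\|_2$ is nonincreasing. Its initial value is $\|\nabla f(\mathbf 0)\|_2$. ∎

When the curvatures are equal, D-TPD still has exponent $1/2$ by Theorem 4.1, but here it can be improved. Consider

$$\dot{\mathbf v}=\mathbf L\mathbf y,\qquad\dot{\mathbf y}=\mathbf x-2\mathbf L\mathbf y-\mathbf L\mathbf v,\qquad\dot{\mathbf x}=-\mathbf g-\mathbf y, \tag{9}$$

which broadcasts two scalars. This is the algorithm of [3] without local constraints and with its proportional gain doubled. Doubling the gain produces the factor $(s\mathbf I+\mathbf L)^2$, as in serial consensus [15].

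**Theorem 4.3** (Optimal exponent for a common curvature): *Let $\gamma_\star=(2-\sqrt2)/4$.*

*(a) For every algorithm in $\mathcal A$ and every $\gamma\in(0,\gamma_\star)$, there is $h\ge1$ such that the algorithm peaks with exponent $\gamma$ on graphs satisfying Assumption 1, with $\mathbf H=h\mathbf I$.*

*(b) Algorithm (9) belongs to $\mathcal A$. For every $h\ge1$ and $\gamma>\gamma_\star$, it satisfies $\max\{U,X\}=O(N^\gamma)$ when $\mathbf H=h\mathbf I$, with a constant that depends only on $h$ and $\gamma$.*

*Proof:* (a) If $\operatorname{mult}Q\le\operatorname{mult}P$, apply Lemmas 4.4, 4.2(b) and 4.1. Otherwise let $W=P+Q$. By (5), $W(0,\cdot)=Q(0,\cdot)\not\equiv0$, so

$$\operatorname{mult}W=\operatorname{mult}P<\operatorname{mult}Q\le\operatorname{ord}W(0,\cdot)<\infty .$$

Since $\gamma_\star=(1-\sin\frac\pi4)/2$, we can choose $\varepsilon\in(0,\pi/4)$ with $\gamma<(1-\sin(\frac\pi4+\varepsilon))/2$. Take $\vartheta$ from Lemma 4.3(b) and a sufficiently small $\lambda=\rho e^{\mathrm i\vartheta}\notin\mathcal Z$. Lemmas 4.2(c) and 4.1 give the claim with $h=1$.

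(b) Under Assumptions 1 and 2, system (9) has an equilibrium with $\mathbf x=\mathbf x^\star$, $\mathbf y=-\nabla f(\mathbf x^\star)$ and $\mathbf L\mathbf v=\mathbf x^\star$. Half the squared distance to it has derivative at most $-\|\mathbf x-\mathbf x^\star\|_2^2$. Solutions are therefore bounded, and Barbalat's lemma gives exactness. Since $E=0$, the algorithm belongs to $\mathcal A$.

Choose $p$ with $\gamma_\star<1/p<\min\{\gamma,1/2\}$. Then $\theta=\arcsin(1-2/p)<\pi/4$, and we put $\delta=(\pi/4-\theta)/2$. We need the known $\ell_p$ sector estimate for symmetric Markov generators [16], whose short proof we include.

Let $J(z)=|z|^{p-2}z$. Its derivative at $z\neq0$ in the direction $\zeta$ satisfies

$$\zeta\,\overline{DJ(z)\zeta}=|z|^{p-2}\Big(\tfrac p2|\zeta|^2+\big(\tfrac p2-1\big)\tfrac{\bar z}{z}\zeta^2\Big).$$

This number lies in the convex sector $S=\{|\arg|\le\theta\}\cup\{0\}$. Integrating along the segments from $w^j$ to $w^i$ gives

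$$\sum\nolimits_i(\mathbf L\mathbf w)^i\,\overline{J(w^i)}=\tfrac12\sum\nolimits_{i,j}a_{ij}(w^i-w^j)\overline{\big(J(w^i)-J(w^j)\big)}\in S .$$

If $\psi\ne0$ and $|\arg\psi|\le3\pi/4+\delta$, the distance from $-\psi$ to $S$ is at least $|\psi|\sin\delta$. Hölder's inequality then yields

$$\|(\psi\mathbf I+\mathbf L)^{-1}\|_p\le1/(|\psi|\sin\delta). \tag{10}$$

For $\mathbf H=h\mathbf I$, transforming (9) gives $\big((s\mathbf I+\mathbf L)^2+\frac{s}{s+h}\mathbf I\big)\hat{\mathbf y}=-\frac{\mathbf c}{s+h}$. With the principal square root, this reads

$$\hat{\mathbf y}=-\frac{(\psi_+\mathbf I+\mathbf L)^{-1}(\psi_-\mathbf I+\mathbf L)^{-1}\mathbf c}{s+h},\qquad\psi_\pm=s\pm\mathrm i\omega,\qquad\omega=\sqrt{\frac{s}{s+h}} .$$

For $s\ne0$ in the closed first quadrant, $0\le\arg\omega<\pi/4$, and $\arg\omega=0$ only for real $s$. Hence $\psi_+$ is nonzero with argument in $[0,3\pi/4]$, and $\operatorname{Re}\psi_-=\operatorname{Re}s+\operatorname{Im}\omega>0$. Since $\psi_\pm(\bar s)=\overline{\psi_\mp(s)}$, both $\psi_\pm$ are nonzero with $|\arg\psi_\pm|\le3\pi/4$ whenever $s\ne0$ and $\operatorname{Re}s\ge0$.

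Moreover, $\psi_\pm\sim\pm\mathrm i\sqrt{s/h}$ as $s\to0$, and $\psi_\pm\sim s$ as $s\to\infty$. These asymptotics, with compactness for intermediate $|s|$, give $\eta,\kappa>0$ such that

$$|\arg\psi_\pm|\le3\pi/4+\delta,\qquad|(s+h)\psi_+\psi_-|\ge\kappa|s|$$

for all $s\ne0$ with $|\arg s|\le\pi/2+\eta$. By (10), the rational function $\hat{\mathbf y}$ has no poles in this region, and there $\|\hat{\mathbf y}(s)\|_p\le\|\mathbf c\|_p/(\kappa|s|\sin^2\delta)$.

Invert the transform along the rays $\arg s=\pm(\pi/2+\eta)$, $|s|\ge1/t$, joined by the arc $|s|=1/t$ through the positive axis. On this contour, $\int|e^{st}|\,|ds|/|s|$ is finite and independent of $t$. Therefore $\sup_t\|\mathbf y(t)\|_\infty=O(\|\mathbf c\|_p)=O(N^{1/p})$. Finally, $\dot x^i=-hx^i-(c^i+y^i)$ and $x^i(0)=0$ imply that $|x^i|$ and $|\dot x^i|$ are at most $2\sup_t|c^i+y^i(t)|$. ∎

## V. Examples

The first example shows that D-TPD peaks already at a moderate curvature. For (4),

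$$Q=s^2+\lambda(s+1),\qquad P=s(Q+s+1),$$

so $P+hQ$ vanishes when $\lambda=-s^2/(s+1)-s/(s+h)$. For $h=20$ and $s=\mathrm i/2$, this gives $\lambda\approx0.199-0.125\,\mathrm i$. With $3\mu=3-\lambda$, the characteristic roots of (8) have moduli about $0.854$ and $0.585$. Both are below $2^{-1/5}\approx0.871$, and they remain so when $s$ moves slightly into $\mathbb C_+$. The unit-weight trees $\mathcal T_R$ then imitate $\lambda$ with exponent $1/5$, using $\boldsymbol\Phi=\varphi$. Also $Q=-s(s+1)/(s+h)\ne0$. By Lemma 4.1, suitable costs $10x^2+c^ix$ with $|c^i|\le1$ cause effort and overshoot of order at least $N^{1/5}$ on these trees.

Two further examples show that both restrictions in Theorem 4.1 are needed. Algorithms that are conservative and direct must be excluded, and $M$ must depend on the algorithm.

**Proposition 5.1** (Bounded effort): *Let Assumption 1 hold. Let the costs be differentiable and convex with $\|\nabla f(\mathbf 0)\|_\infty\le1$, and start all states at zero.*

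*(a) The Laplacian-gradient flow $\dot{\mathbf x}=-\mathbf L\mathbf g$ of [2] is exact, conservative and direct. It satisfies $\|\dot{\mathbf x}\|_\infty\le6$ if the gradients are locally Lipschitz.*

*(b) For any $M_0\ge1$, the algorithm $\dot{\mathbf x}=-\mathbf L\mathbf y$, $\dot{\mathbf y}=12M_0(\mathbf g-\mathbf y)$ belongs to $\mathcal A$ and broadcasts one scalar. It satisfies $\|\dot{\mathbf x}\|_\infty\le12$ if the gradients are $M_0$-Lipschitz.*

*Proof:* Both algorithms keep $\sum_ix^i=0$. In (a), the derivative of $f$ is $-\mathbf g^\top\mathbf L\mathbf g$. In (b), the derivative of $f+\mathbf y^\top\mathbf L\mathbf y/(24M_0)$ is $-\mathbf y^\top\mathbf L\mathbf y$. Under Assumption 2, $\mathbf x$ is therefore bounded, and so is the filtered gradient $\mathbf y$. LaSalle's principle gives $\mathbf L\mathbf g\to\mathbf 0$ in both cases, which proves exactness.

For the effort bounds, write $\dot{\mathbf g}=\mathbf H(t)\dot{\mathbf x}$ almost everywhere, with $\mathbf H(t)$ diagonal, nonnegative and locally bounded. A linear system whose matrix has nonnegative off-diagonal entries and zero row sums does not increase the $\ell_\infty$ norm.

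In (a), this applies to $\dot{\mathbf g}=-\mathbf H(t)\mathbf L\mathbf g$, so $\|\mathbf g\|_\infty\le1$. In (b), the variable $\mathbf z=2\mathbf g-\mathbf y$ gives

$$\dot{\mathbf y}=6M_0(\mathbf z-\mathbf y),\qquad\dot{\mathbf z}=\big(6M_0\mathbf I-2\mathbf H(t)\mathbf L\big)\mathbf y-6M_0\mathbf z .$$

This system has the required form, because the entries of $\mathbf H(t)$ are at most $M_0$ and the weighted degrees are at most $3$. Thus $\|\mathbf y\|_\infty\le2$. Both bounds now follow from $\|\mathbf L\|_\infty\le6$. ∎

## VI. Conclusions

D-TPD needs no Lipschitz constant in order to converge, but no algorithm in $\mathcal A$ can keep its control effort bounded in $N$ without one. The best exponent in this class is $1/2$, and D-TPD attains it. For quadratic costs with a common curvature, a second broadcast scalar lowers the exponent to $(2-\sqrt2)/4$, and further scalars do not help.

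These results determine exponents and leave subpolynomial factors open. For algorithms that broadcast several scalars, our examples use small edge weights, and we do not know whether unit weights always suffice. Nonlinear algorithms, and algorithms whose coefficients depend on the graph, are outside the model (3).
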